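# Matching the Bayes-Optimal Policy in Gaussian Process Tree Search: A Polynomial-Time Algorithm and its Application to Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a high-valued leaf in a tree, when the leaf values are drawn from a Gaussian Process with independent increments along the edges and are observed only through noisy plays. The budget $T$ is typically far smaller than the number of leaves $N$. Information-gain regret bounds are then uninformative, and no efficient way of computing the Bayes-optimal policy is known.

We give a polynomial-time algorithm that does as well as this policy. For a fixed noise level $\sigma$, it uses a budget that is larger by a factor polynomial in the depth and in $\log(NT/\delta)$. The value of its output stochastically dominates that of every $T$-play policy, up to a shift of $\sigma/\sqrt T$ and a probability $\delta$. In particular, no multiplicative factor is lost in the simple regret. The result holds for every tree, every choice of edge variances and every prior mean.

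For the kernels of Dorard and Shawe-Taylor, including their model of planning in discounted Markov Decision Processes, the running time is polynomial in the branching factor $B$ and the depth $D$, although there are $B^D$ leaves.

## 1 Introduction

We begin with the Bayesian formulation of tree search and the question of how performance should be measured on small budgets. We then review the cases in which good search policies are known, and state our result.

### 1.1 Context

#### 1.1.1 Gaussian Process Tree Search

Bandit algorithms such as UCT (Kocsis and Szepesvári, 2006), BAST (Coquelin and Munos, 2007) and OLOP (Bubeck and Munos, 2010) use past rewards to decide which part of a tree to explore next. Dorard and Shawe-Taylor (2010) proposed to treat each path as an arm and to place a Gaussian Process (GP) prior on the rewards, with a covariance that depends on the part two paths have in common. Their algorithm, GPTS, is an efficient implementation of GP-UCB (Srinivas et al., 2010) for this prior.

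Their interest was in budgets smaller than the number of leaves. However, their regret bounds contain a factor $\sqrt N$. For the linear kernel the bound is at least of order $\sqrt{NT/D}$, which exceeds $T$ until $T$ is about $N/D$. Later bounds for Thompson sampling in trees also grow with the number of nodes (Hong et al., 2022; Greshler et al., 2024).

#### 1.1.2 Measure of performance

When $T\ll N$, the best leaf is often out of reach, and even a regret bound of optimal order can say little. For instance, with $N$ independent standard Gaussian leaves and $T\le\sqrt N$, both the best policy and a blind guess have simple regret of order $\sqrt{\log N}$.

What we want to know is whether an algorithm extracts all the value that the prior and the budget make available. The benchmark for this is the Bayes-optimal policy. It is defined by a dynamic programme over posteriors, which has only been practical for a handful of steps (Osborne et al., 2009).

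### 1.2 Optimal search policies

**Index policies.** Weitzman (1979) solved the problem of searching among independent alternatives at a fixed price per inspection. Index policies remain optimal in several models of search in trees (Keller and Oldale, 2003; Boodaghians et al., 2020; Zhang, 2026). In these models the tree is inspected from the top down and each inspection reveals a node exactly. Xie et al. (2024) use Weitzman's index for GP optimisation, where it is a heuristic once arms are correlated.

**Fixed budgets.** For independent arms, rounding a linear relaxation gives a constant fraction of the optimal value under a fixed budget (Guha and Munagala, 2007; Gupta et al., 2011).

**Homogeneous random trees.** When node values can be read exactly and the tree looks the same from all nodes of a given depth, the cost of finding good leaves has been studied by Karp and Pearl (1983), Aldous (1992), Pemantle (2009), Addario-Berry and Maillard (2020) and Legrand and Maillard (2024).

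In GP tree search, internal nodes are never observed and leaves are observed with noise. A policy may divide its effort among nodes and among levels of precision in any order. To our knowledge, no efficient algorithm has been shown to reach the Bayes-optimal value in this setting.

### 1.3 A Bayes-optimal approach to Tree Search

**Assumptions.** The tree has root $o$, depth $D\ge1$ and $N$ leaves. Every other node $v$ has a parent $v^-$ and an edge length $\ell_v>0$. Rewards are scaled so that every path from the root has total length at most 1. With independent standard Gaussians $Z_v$, we set

$$F_o=0,\qquad F_v=F_{v^-}+\sqrt{\ell_v}\,Z_v,\qquad f(x)=m(x)+F_x\ \text{ for each leaf }x .$$

The lengths and the prior mean $m$ are known and otherwise arbitrary, so $m$ can encode any heuristic. The kernels of Dorard and Shawe-Taylor correspond to regular trees with $m=0$ and lengths that depend only on the depth, with an extra edge above the root for the variance common to all paths.

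Playing a leaf $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. A *$T$-play policy* $\pi$ makes at most $T$ plays, adaptively and possibly at random, and then outputs a leaf $x_\pi$. Its computations are unrestricted.

**Main results.** Let $\Lambda=1$ if all leaves have the same prior variance, in which case $\sigma=0$ is allowed. Otherwise let $\Lambda=1+\sigma^{-2}$.

**Theorem.** *There is an absolute constant $C_0$ with the following property. Let $T\ge1$, $0<\delta<1$ and $0<\epsilon\le1$, with $\epsilon\ge\sigma/\sqrt T$, and put*

$$L=\Big\lceil C_0\,D\log\frac{2N}{\epsilon\delta}\Big\rceil .$$

*Algorithm 1 never makes more than $2L^{42}\Lambda T$ plays. Its output $\hat x$ satisfies, for every $T$-play policy $\pi$ and every real $t$,*

$$\boxed{\ \mathbb P\big(f(\hat x)\ge t-\epsilon\big)\ \ge\ \mathbb P\big(f(x_\pi)\ge t\big)-\delta\ }\tag{1}$$

*and*

$$\boxed{\ \mathbb E f(\hat x)\ \ge\ \mathbb E f(x_\pi)-\epsilon-\delta .\ }\tag{2}$$

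*Its running time is polynomial in $N$, $L$, $1/\epsilon$ and $\Lambda T$. For a $B$-ary tree with $m=0$ and depth-dependent lengths, $N$ can be replaced by $B$ in this list.*

We count arithmetic operations, random draws and evaluations of elementary functions and of the Gaussian distribution function as single steps. We note three features of the result.

- By (2), the Bayesian simple regret exceeds the optimal one for budget $T$ by at most $\epsilon+\delta$.
- The algorithm is not given $t$. A single run competes with the best policy for every target value at once.
- The budget factor depends only logarithmically on $\epsilon$ and $\delta$, and $\epsilon$ can be as small as the accuracy obtained by spending all $T$ plays on one leaf. A shift of this kind is unavoidable (Section 5.1).

The exponent 42 has not been optimised. The theorem is a statement about complexity, and the constants below are not meant for practical use.

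**Method.** The algorithm works in rounds. We show that, under the current posterior and for every target, one round succeeds with at least $L^{-7}$ times the probability of the best $T$-play policy. Repeating rounds then closes the gap geometrically, as in the analysis of greedy algorithms by Nemhauser et al. (1978).

Within a round, a recursion over the tree bounds what any policy can achieve, and a random exploration attains a fraction of this bound. The second-moment analysis of the exploration follows the idea of Garg et al. (2000) for rounding on trees. Most of the work lies in making these steps valid with noisy observations at the leaves only, without paying a power of $1/\epsilon$ in plays.

### 1.4 Outline of this paper

Section 2 describes the algorithm. Section 3 shows that its measurements behave, along any one path, like a known Markov chain. Section 4 bounds the success probability of an arbitrary policy from above and that of a round from below, and proves the theorem. Section 5 compares the result with earlier algorithms and applies it to planning.

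## 2 The algorithm

We first explain how internal nodes can be measured. We then decide how precisely to measure them, and finally which ones to measure.

### 2.1 Basic notations

We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$, and $d(u,v)$ for the length of the path between them.

The letter $C$ denotes absolute constants that do not depend on $C_0$. A quantity is *negligible*, written $\iota$, if it is at most $(LN)^Ce^{-L}$. Both $C$ and $\iota$ may change from line to line. Taking $C_0$ large makes $L$ larger than any required constant and makes the negligible quantities below smaller than $\delta$.

**Subdivision.** We cut each edge longer than $\epsilon^2$ in half, and keep halving its lowest piece until that piece has length at most $\epsilon^2$. This does not change the law of $f$. From now on we work with the subdivided tree. Its depth is at most $L$, and

$$\ell_v\le\epsilon^2+d(v,x)\quad\text{for every leaf }x\succeq v.\tag{3}$$

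**The posterior.** Given $F_w=z$, the likelihood of past observations below $w$ is proportional to $\exp(-J_w(z-\bar y_w)^2/2)$. The numbers $J_w\in[0,\infty]$ and $\bar y_w$ are obtained in one upward pass. Multiplying by the prior density of the increment shows that, under the posterior,

$$F_w=a_wF_{w^-}+b_w+\sqrt{a_w\ell_w}\,Z_w,\qquad a_w=\frac1{1+\ell_wJ_w}\in[0,1],\quad b_w=(1-a_w)\bar y_w,\tag{4}$$

where the $Z_w$ again denote independent standard Gaussians.

### 2.2 Measuring internal nodes

The leaves do not determine the internal values $F_v$. The algorithm therefore measures a sample from their conditional law given $f$, which serves equally well.

Put $R_x=0$ at leaves, and $1/R_v=\sum_w1/(\ell_w+R_w)$ at other nodes, summing over the children of $v$. This is the pruning recursion of Felsenstein (1973). A *rollout* from $v$ moves to the child $w$ with probability $R_v/(\ell_w+R_w)$ and continues in the same way until it reaches a leaf $x$. It then plays $x$ and subtracts $m(x)$ from the observation. Let $M_v$ be the expected result of a rollout given $f$, and let $q_v=R_v/(\ell_v+R_v)$.

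**Lemma 1.** *Under the prior, the variables $\zeta_v=F_v-q_vF_{v^-}-(1-q_v)M_v$, for $v\ne o$, are independent of each other and of $f$, and $\zeta_v\sim\mathcal N(0,q_v\ell_v)$.*

*Proof.* We have $\operatorname{cov}(M_v-F_v,F_x-F_v)=R_v$ for every leaf $x\succeq v$. Indeed, if $x$ lies below the child $w$, induction gives the value $\frac{R_v}{\ell_w+R_w}(\ell_w+R_w)$. Averaging over $x$ gives $\operatorname{var}(M_v-F_v)=R_v$. Now

$$\zeta_v=q_v(F_v-F_{v^-})-(1-q_v)(M_v-F_v).$$

Its covariance with $F_x$, for a leaf $x\succeq v$, is $q_v\ell_v-(1-q_v)R_v=0$. Its variance is $q_v^2\ell_v+(1-q_v)^2R_v=q_v\ell_v$. It involves only the increments at or below $v$, so it is uncorrelated with $F_u$ for every $u\not\succeq v$.

Of two distinct nodes, we can label one $u$ and the other $v$ so that $u\not\succeq v$. Then $\zeta_u$ is a combination of $F_u$, $F_{u^-}$ and leaf values, and is uncorrelated with $\zeta_v$. All these variables are jointly Gaussian, so they are independent. ∎

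Writing $\omega_{uv}=\prod_{u\prec w\preceq v}q_w$, we obtain

$$F_v=\sum_{o\prec u\preceq v}\omega_{uv}\big((1-q_u)M_u+\zeta_u\big),\qquad \sum_{o\prec u\preceq v}\omega_{uv}(1-q_u)\le1.\tag{5}$$

In each round the algorithm draws new variables $\zeta_u$, as they are needed, and takes (5) as the *definition* of $F$. Given $f$, the original internal values are independent of past plays. By Lemma 1, the process so defined therefore has the posterior law (4), and it equals $f-m$ at the leaves. It can be estimated by replacing each $M_u$ with an average of rollouts.

### 2.3 Copies of a node

The precision needed at $v$ depends on which leaves we are looking for, since a leaf close to $v$ calls for more precision than a distant one. We therefore split each node into copies.

For a leaf $x$, put $r_x(x)=\epsilon^2$. Going up its path, let $r_{v^-}(x)$ be the smallest number of the form $\epsilon^2(1+1/L)^j$, $j\in\mathbb N$, that is at least $r_v(x)+\ell_v$. Then

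$$\epsilon^2+d(v,x)\le r_v(x)\le e\,\big(\epsilon^2+d(v,x)\big)\le 2e .$$

A *copy* of $v$ is a pair $(v,r_v(x))$, for some leaf $x\succeq v$. Its parent is $(v^-,r_{v^-}(x))$, which depends only on the pair. We merge all copies of the root into one, again called $o$. The copies form a tree. Each node has fewer than $L^2$ copies, and each leaf has exactly one.

Throughout, $\beta=(w,r_\beta)$ denotes a copy other than $o$. If its parent $\alpha$ is not $o$, then by (3)

$$\ell_w\le r_\beta\le r_\alpha\le(1+1/L)(r_\beta+\ell_w)\le4r_\beta.\tag{6}$$

The first inequality holds for every $\beta$. We define

$$k_\beta=1+\Big\lfloor\frac{\sigma^2}{L^6r_\beta}\Big\rfloor,\qquad c_\beta=\frac{k_\beta}{L^5T},$$

and call $c_\beta$ the *cost* of $\beta$. The numbers $k_\beta$ are non-decreasing down each path. They are at most $T$, because $\sigma^2/\epsilon^2\le T$.

**Readings.** Let $\mathcal Y$ be the set of multiples of $L^{-7}\epsilon$ in $[-L,L]$, and let $[y]$ be the point of $\mathcal Y$ nearest to $y$. To *open* $\beta$, the algorithm estimates $F_w$ from (5), using $\lceil L^{23}\Lambda k_\beta\rceil$ new rollouts for each $M_u$. Let $e_\beta$ be the error of this estimate. The algorithm adds an artificial perturbation $U_\beta$ and keeps the *reading*

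$$Y_\beta=[F_w+e_\beta+U_\beta],\qquad U_\beta=\theta_\beta a_wU_\alpha+G_\beta,\qquad\theta_\beta=\frac{r_\beta}{r_\beta+\ell_w}.\tag{7}$$

Here the $G_\beta\sim\mathcal N(0,L^{-8}r_\beta)$ are independent, and $Y_o=U_o=e_o=0$.

The perturbation hides the estimation error, which depends on unexplored parts of the tree. This use of noise is borrowed from differential privacy (Dwork and Roth, 2014). The factor $\theta_\beta$ lets the perturbation fade slowly enough for the change to be hidden by the next increment of $F$.

We model the passage from $Y_\alpha$ to $Y_\beta$ by the transition matrix

$$Q_\beta(y,\cdot)=\text{law of }[X],\qquad X\sim\mathcal N\big(a_wy+b_w,\ a_w\ell_w+L^{-8}r_\beta\big).$$

### 2.4 Selection of copies

A *price* is a number $2^{-j}$ with $0\le j\le2L$. A *target* is a number $\tau\in m^*+\mathcal Y$, where $m^*=\max_xm(x)$. The *score* of a leaf is $m(x)+Y_x$.

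For each target we compute the following tables from the leaves up, for $y\in\mathcal Y$ and prices $\lambda,\mu$. At a leaf, $\phi_x(y,\lambda)=\mathbf 1\{m(x)+y\ge\tau\}$. At an internal copy $\alpha$ with children $\beta$,

$$
\begin{aligned}
\psi_\beta(y,\mu)&=\sum_{y'}Q_\beta(y,y')\,\phi_\beta(y',\mu),\\
H_\alpha(y,\mu)&=\sum_\beta\psi_\beta(y,\mu)\,\mathbf 1\{\psi_\beta(y,\mu)\ge\mu c_\beta\},\\
\phi_\alpha(y,\lambda)&=\max_{\mu\ge\lambda}\ \min\{\mu,\ H_\alpha(y,\mu)\}.
\end{aligned}\tag{8}
$$

The number $\phi_\alpha\in[0,1]$ will be the expected number of leaves found below $\alpha$ that reach the target. At price $\mu$, a child is considered only if it yields at least $\mu$ such leaves per unit of cost. The total yield is then thinned to at most $\mu$. Together these two rules keep the expected cost bounded, whatever the reading at $\alpha$.

### 2.5 Pseudo-code

**Algorithm 1.** Perform $L^8$ rounds, each with new randomness, as follows.

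1. Compute the posterior (4) from all previous plays, and the tables (8) for all targets.
2. Draw a price $p$ uniformly. Take the largest target $\tau$ for which $\phi_o(0,p)\ge p$. If there is none, end the round.
3. Declare the root open, with price $\lambda_o=p$. For each open internal copy $\alpha$, in breadth-first order:
   - let $\mu_\alpha$ attain the maximum defining $\phi_\alpha(Y_\alpha,\lambda_\alpha)$;
   - open each child $\beta$ with $\psi_\beta(Y_\alpha,\mu_\alpha)\ge\mu_\alpha c_\beta$ independently, with probability $\min\{1,\mu_\alpha/H_\alpha(Y_\alpha,\mu_\alpha)\}$, and give it the price $\lambda_\beta=\mu_\alpha$.

   Stop this step before any opening that would bring the total cost of the round above $L^5$.
4. Record each open leaf whose score is at least $\tau$, together with its score.

Output the leaf with the highest recorded score, or a maximiser of $m$ if nothing was recorded.

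**Number of plays.** Opening $\beta$ takes at most $2L^{24}\Lambda k_\beta=2L^{29}\Lambda Tc_\beta$ plays. A round therefore takes at most $2L^{34}\Lambda T$ plays, and the algorithm at most $2L^{42}\Lambda T$.

**Running time.** Since $|\mathcal Y|=O(L^8/\epsilon)$, the tables take time polynomial in $L$ and $1/\epsilon$ per node and per round. In a subtree that has never been played, $a_w=1$ and $b_w=0$. If the tree is regular, with $m=0$ and depth-dependent lengths, all such subtrees at one depth have the same tables, and $R_v$ depends only on the depth. Separate computations are then needed only along played paths. This proves the running times in the theorem.

## 3 Readings along a path

In this section we fix one round. We compare the actual readings with the *ideal readings* $Y^\circ_\beta=[F_w+U_\beta]$, and the ideal readings with the Markov chain given by the $Q_\beta$. Both comparisons involve at most two paths at a time, which is all that Section 4 needs.

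For the analysis, we draw in advance, for every copy, its rollouts, its variable $G_\beta$ and a uniform *coin* used to decide whether it is opened. Readings are then defined at all copies.

### 3.1 Preliminary results

**Lemma 2.** *Let $X_1,\dots,X_k$ be independent standard Gaussians. Let $X_i'=X_i+u_i$, where $u_i$ is a function of $X'_1,\dots,X'_{i-1}$ and $\sum_iu_i^2\le L^{-4}$ always. For any $\varphi$ with values in $[0,1]$, each of $\mathbb E\varphi(X)$ and $\mathbb E\varphi(X')$ is at most $1+1/L$ times the other, plus $e^{-L}$.*

*Proof.* Under either law, the log-density with respect to the other has the form $\pm\sum u_i\xi_i+\frac12\sum u_i^2$, where the $\xi_i$ are independent standard Gaussians and the $u_i$ are predictable. By the exponential martingale bound, the first term exceeds $\sqrt{2L}\,L^{-2}$ with probability at most $e^{-L}$. Outside this event the density is at most $1+1/L$. ∎

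**Regular posteriors.** Consider the event

$$|F_v-F_u|\le2\sqrt{L\,d(u,v)}\quad\text{for all }u\prec v.\tag{9}$$

Under the prior it fails with probability at most $(LN)^Ce^{-2L}$. Call a posterior *regular* if it gives probability at most $e^{-L}$ to this failure. By Markov's inequality, the posterior at the start of any given round is regular except with negligible probability. Until Section 4.3, all probabilities refer to a fixed regular posterior.

**Lemma 3.** *Outside an event of negligible probability, (9) holds and every copy $\beta\ne o$ satisfies*

$$|e_\beta|\le L^{-7}\sqrt{r_\beta},\qquad|U_\beta|\le3L^{-3}\sqrt{r_\beta}.$$

*In that case, the actual and ideal scores of every leaf $x$ are within $\epsilon/3$ of $f(x)$.*

*Proof.* Let $h_u$ be the largest distance from $u$ to a leaf below it. We first claim that

$$\omega_{uw}(h_u+\sigma^2)\le\Lambda(r_\beta+\sigma^2)\quad\text{for }o\prec u\preceq w .$$

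If $\Lambda=1+\sigma^{-2}$, the left side is at most $1+\sigma^2=\Lambda\sigma^2$. If all leaves have the same variance, then $h_{v^-}=h_v+\ell_v$ and $R_v\le h_v$ for all $v$. Hence $q_v\le h_v/h_{v^-}$, and so $\omega_{uw}h_u\le h_w\le r_\beta$. This proves the claim.

Condition on $F$ satisfying (9). By Hoeffding's lemma, a rollout from $u$ is sub-Gaussian with variance parameter $4Lh_u+\sigma^2$. We also have $r_\beta+\sigma^2\le2L^6k_\beta r_\beta$. By (5) and the claim, $e_\beta$ is centred and sub-Gaussian with variance parameter at most

$$\frac{4L\Lambda(r_\beta+\sigma^2)}{L^{23}\Lambda k_\beta}\le8L^{-16}r_\beta .$$

Next, (6) gives $\theta_\beta^2r_\alpha/r_\beta\le1+1/L$. Therefore

$$\frac{\operatorname{var}U_\beta}{r_\beta}\le\Big(1+\frac1L\Big)\frac{\operatorname{var}U_\alpha}{r_\alpha}+L^{-8},$$

where the first term is absent if $\alpha=o$. Hence $\operatorname{var}U_\beta\le eL^{-7}r_\beta$.

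Both bounds now follow from a union bound over the at most $L^3N$ copies. The last statement holds because $r=\epsilon^2$ at a leaf and $|F_x|\le2\sqrt L$. ∎

### 3.2 From actual to ideal readings

**Lemma 4.** *Consider an event determined by the coins and by the readings along two paths from the root of the tree of copies. Its probabilities under actual and under ideal readings are each at most twice the other, plus $\iota$.*

*Proof.* Condition on $F$, the errors and the coins, which are independent of the $G_\beta$. Suppose the errors satisfy the bound of Lemma 3. By (7), the actual readings are the ideal readings obtained on replacing each $G_\beta$ by

$$G_\beta+e_\beta-\theta_\beta a_we_\alpha .$$

By (6), each shift is at most $3L^{-3}$ standard deviations. At most $2L$ variables are involved, and $18L^{-5}\le L^{-4}$, so Lemma 2 applies. ∎

### 3.3 From ideal readings to a Markov chain

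**Lemma 5.** *Let $\alpha,\beta_1,\dots,\beta_j$ be consecutive copies on a path. Let $\mathcal F$ be a σ-field that determines the variables $Z$ and $G$ on the path from the root to $\alpha$, and is independent of those at $\beta_1,\dots,\beta_j$. Let $\varphi:\mathcal Y^j\to[0,1]$ be an $\mathcal F$-measurable random function. Given $\mathcal F$, let $\tilde Y$ be the Markov chain started at $Y^\circ_\alpha$ with transitions $Q_{\beta_1},\dots,Q_{\beta_j}$. Then each of*

$$\mathbb E\,\varphi(Y^\circ_{\beta_1},\dots,Y^\circ_{\beta_j})\qquad\text{and}\qquad\mathbb E\,\varphi(\tilde Y_1,\dots,\tilde Y_j)$$

*is at most $(1+1/L)^j$ times the other, plus $\iota$.*

*Proof.* First let $j=1$, $\beta=\beta_1$ and $v=w^-$. Given $\mathcal F$, the variable $F_w+U_\beta$ is Gaussian with the variance used in $Q_\beta$, and with mean

$$a_w(F_v+U_\alpha)+b_w-(1-\theta_\beta)a_wU_\alpha .$$

Outside an $\mathcal F$-measurable event of negligible probability, $F_v$ and $U_\alpha$ satisfy the bounds of Lemma 3. The mean then differs from $a_wY^\circ_\alpha+b_w$ by two small terms. The first is a rounding error, at most $L^{-7}\epsilon\le L^{-3}\sqrt{L^{-8}r_\beta}$. The second is, by (6),

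$$(1-\theta_\beta)a_w|U_\alpha|\le\sqrt{\frac{a_w\ell_w}{r_\beta+\ell_w}}\cdot5L^{-3}\sqrt{r_\beta+\ell_w}=5L^{-3}\sqrt{a_w\ell_w}.$$

The total shift is at most $6L^{-3}$ standard deviations, so Lemma 2 applies.

For general $j$, replace the ideal readings by steps of the chain one at a time, starting from the last. Each replacement is an instance of the case $j=1$. ∎

## 4 Tree Search bounds

We now show that $\phi_o$ controls both the success probability of any policy and that of a round. In Sections 4.1 and 4.2 we fix a target $\tau$ and use its tables.

### 4.1 Upper bound for any policy

**Proposition 6.** *For every $T$-play policy $\pi$, run on a draw from the posterior, and every price $p$,*

$$\boxed{\ \mathbb P\big(f(x_\pi)\ge\tau+\epsilon/3\big)\le C\big(\phi_o(0,p)+p\big)+\iota .\ }$$

#### 4.1.1 Proof

**Visited copies.** We attach ideal readings to all copies, with the $G_\beta$ independent of everything else. We let $\pi$ play its output $T$ more times, and write $n_w$ for the total number of its plays below $w$. Say that $\beta=(w,r_\beta)$ is *visited* if $n_w\ge k_\beta$, and call this event $A_\beta$. The root is always visited.

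The parent of a visited copy is visited, because $n$ is non-increasing and $k$ is non-decreasing down a path. All copies on the path to $x_\pi$ are visited, because $k_\beta\le T$. Finally, each of the at most $2T$ plays lies below at most $L$ non-root nodes, so

$$\sum_{\beta\ne o\text{ visited}}c_\beta\le\frac{L^2\sum_{w\ne o}n_w}{L^5T}\le2L^{-2}.\tag{10}$$

**A policy cannot anticipate a reading.** Let $\alpha$ be the parent of $\beta$. Let $\varphi:\mathcal Y\to[0,1]$ be a random function determined by the ideal readings from the root to $\alpha$. We claim that

$$\mathbb E\big[\mathbf 1_{A_\beta}\,\varphi(Y^\circ_\beta)\big]\le(1+C/L)\,\mathbb E\big[\mathbf 1_{A_\beta}\,(Q_\beta\varphi)(Y^\circ_\alpha)\big]+\iota.\tag{11}$$

Let $\mathcal F$ be generated by all $Z_u$ with $u\ne w$ and by the variables $G$ on the path to $\alpha$. Put $g(z)=\mathbb P(A_\beta\mid\mathcal F,Z_w=z)$.

Fix $\mathcal F$, the policy's internal randomness, and the noise of its plays outside the subtree of $w$. Whether it makes a $k_\beta$-th play below $w$ is then a function of its first $k_\beta-1$ observations below $w$. (If it makes fewer, we complete the sequence with pure noise.) In particular, $g$ is constant if $k_\beta=1$.

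Otherwise, by (4) and because all $a_u\le1$, changing $Z_w$ from $0$ to $z$ changes each leaf value by at most $\sqrt{\ell_w}\,|z|$. For $|z|\le\sqrt{2L}$, the squared shifts of these observations, in units of $\sigma$, sum to at most

$$(k_\beta-1)\,\frac{2Lr_\beta}{\sigma^2}\le2L^{-5}.$$

By Lemma 2, each of $g(z)$ and $g(0)$ is at most $1+1/L$ times the other, plus $e^{-L}$.

The left side of (11) equals $\mathbb E[g(Z_w)\varphi(Y^\circ_\beta)]$. We replace $g(Z_w)$ by the $\mathcal F$-measurable variable $g(0)$, apply Lemma 5 with $j=1$, and replace $g(0)$ by $g(Z_w)$ again. Each step costs a factor $1+1/L$ and a negligible term. This proves (11).

**Prices.** We assign prices down the tree as functions of the ideal readings, by a rule used only in this proof. Start with $\lambda_o=p$. At a copy $\alpha$ put $V_\alpha=\phi_\alpha(Y^\circ_\alpha,\lambda_\alpha)$, and call $\alpha$ *final* if $V_\alpha=1$.

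If $\alpha$ is internal and not final, let $\mu_\alpha$ be the smallest price $\mu\ge\lambda_\alpha$ with $H_\alpha(Y^\circ_\alpha,\mu)\le\mu$. Such a price exists, since $\mu=1$ qualifies. Give this price to the children of $\alpha$. By (8),

$$H_\alpha(Y^\circ_\alpha,\mu_\alpha)\le V_\alpha\qquad\text{and}\qquad\mu_\alpha\le\max\{\lambda_\alpha,2V_\alpha\}.\tag{12}$$

For the second inequality, suppose $\mu_\alpha>\lambda_\alpha$. Then $\mu_\alpha/2$ is an allowed price at which $H_\alpha>\mu_\alpha/2$, so $V_\alpha\ge\mu_\alpha/2$.

**Recursion.** Let $\mathcal A$ be the set of visited copies with no final strict ancestor. Define

$$\Phi_j=\mathbb E\Big[\sum_{\alpha\in\mathcal A\text{ at depth }j}V_\alpha+\#\{\text{final }\alpha\in\mathcal A\text{ at depth}<j\}\Big],\qquad\Gamma_j=\mathbb E\sum_{\beta\in\mathcal A\text{ at depth }j}\lambda_\beta c_\beta .$$

We have $\Phi_0=\phi_o(0,p)$. If the ideal score of $x_\pi$ is at least $\tau$, then its path contains a final copy that belongs to $\mathcal A$. By Lemma 3,

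$$\mathbb P\big(f(x_\pi)\ge\tau+\epsilon/3\big)\le\Phi_L+\iota.\tag{13}$$

Let $\alpha\in\mathcal A$ be internal and not final. Each child $\beta$ either contributes $\psi_\beta$ to $H_\alpha$ or has $\psi_\beta<\mu_\alpha c_\beta$. With (12), this gives

$$\sum_{\text{visited children }\beta}\psi_\beta(Y^\circ_\alpha,\mu_\alpha)\le V_\alpha+\sum_{\text{visited children }\beta}\lambda_\beta c_\beta .$$

Apply (11) to each copy $\beta$ at depth $j+1$, taking $\varphi=\phi_\beta(\cdot,\lambda_\beta)$ if no strict ancestor of $\beta$ is final, and $\varphi=0$ otherwise. Summing, we get

$$\Phi_{j+1}\le(1+C/L)(\Phi_j+\Gamma_{j+1})+\iota .$$

Hence $\Phi^*=\max_{j\le L}\Phi_j$ satisfies $\Phi^*\le C(\Phi_0+\sum_j\Gamma_j)+\iota$.

By (12), every $\beta\in\mathcal A$ has $\lambda_\beta\le p+2\sum_{\alpha\in\mathcal A}V_\alpha$. Since (10) holds on every outcome,

$$\sum_j\Gamma_j\le2L^{-2}\big(p+2(L+1)\Phi^*\big).$$

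Therefore $\Phi^*\le C(\Phi_0+p)+(C/L)\Phi^*+\iota$. For large $L$ the term $(C/L)\Phi^*$ can be absorbed into the left side, and (13) completes the proof. ∎

### 4.2 Lower bound for one round

**Proposition 7.** *Suppose steps 3 and 4 of Algorithm 1 are run with target $\tau$ and price $p$. Then*

$$\boxed{\ \mathbb P(\text{a leaf is recorded})\ge\frac{\phi_o(0,p)}{CL^5}-\iota .\ }$$

#### 4.2.1 Proof

We ignore the limit on the cost until the last step. Call an open leaf a *success* if its score is at least $\tau$. Let $S$ be the number of successes, and let $W$ be $S$ plus the total cost of the open copies. Write $\phi=\phi_o(0,p)$.

**The Markov model.** Suppose first that the readings are generated by the matrices $Q_\beta$. Condition on an internal copy $\alpha$ being open with reading $y$ and price $\lambda$. The expected sum of $\phi_\beta(Y_\beta,\lambda_\beta)$ over its open children is

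$$\min\{1,\mu_\alpha/H_\alpha\}\,H_\alpha=\phi_\alpha(y,\lambda)\le\mu_\alpha .$$

By induction, the expected number of successes below $\alpha$ equals $\phi_\alpha(y,\lambda)\le1$. Likewise, the expected sum of $\psi_\beta$ over the open descendants at any one depth is at most $\phi_\alpha(y,\lambda)$.

Each open descendant has $c_\beta\le\psi_\beta/\lambda_\beta\le\psi_\beta/\mu_\alpha$, because prices never decrease down a path. The expected cost at each depth is thus at most $\phi_\alpha(y,\lambda)/\mu_\alpha\le1$. So in this model,

$$\mathbb ES=\phi,\qquad\mathbb E\big[\text{contribution to }W\text{ of the strict descendants of }\alpha\ \big|\ y,\lambda\big]\le L+1.\tag{14}$$

**Ideal readings.** The event that a given copy is open, or is a success, depends only on the readings and coins along its path. We apply Lemma 5 from the root to each leaf and sum. With ideal readings, this gives

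$$\phi/C-\iota\le\mathbb ES\le C\phi+\iota .$$

Now fix a leaf $x$. Let $\mathcal C_x$ be the set of all copies of all nodes $u\preceq x$; it has at most $L^3$ elements. Let $\mathcal F_x$ be generated by the $Z_u$ with $u\preceq x$, and by the variables $G$ and the coins of $\mathcal C_x$. This σ-field determines which copies in $\mathcal C_x$ are open, along with their readings and prices. In particular, it determines the event $I_x$ that $x$ is a success.

Each copy in $\mathcal C_x$ contributes at most 2 to $W$. Any other copy $\beta$ has a last ancestor $\alpha$ in $\mathcal C_x$. The variables $Z$, $G$ and the coins strictly below $\alpha$ on the path to $\beta$ are independent of $\mathcal F_x$. We apply Lemma 5 to each such path, including $\mathbf 1_{I_x}$ in the function $\varphi$, and then use (14) for each $\alpha\in\mathcal C_x$. This gives

$$\mathbb E[\mathbf 1_{I_x}W]\le CL^4\,\mathbb P(I_x)+\iota .$$

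Summing over $x$, we obtain $\mathbb E[SW]\le CL^4\phi+\iota$.

**Actual readings.** Both $S$ and $SW$ are sums of at most $(LN)^C$ indicators with coefficients in $[0,1]$, and each indicator depends on at most two paths. By Lemma 4, the bounds

$$\mathbb ES\ge\phi/C-\iota,\qquad\mathbb E[SW]\le CL^4\phi+\iota$$

also hold with the actual readings. Since $S\le W$,

$$L^5\,\mathbb P(S\ge1,\ W\le L^5)\ \ge\ \mathbb E\big[S\,\mathbf 1\{W\le L^5\}\big]\ \ge\ \mathbb ES-L^{-5}\,\mathbb E[SW]\ \ge\ \frac{\phi}{2C}-\iota .$$

On the event $\{S\ge1,\ W\le L^5\}$ the limit on the cost does not stop the round, and a leaf is recorded. ∎

### 4.3 Final bound

**One round.** Fix a regular posterior, a target $\tau$ and a $T$-play policy $\pi$. Let $P=\mathbb P(f(x_\pi)\ge\tau+\epsilon/3)$. We claim that

$$\mathbb P(\text{the round records a score}\ge\tau)\ge L^{-7}P-\iota.\tag{15}$$

Let $C_1\ge1$ and $\iota_1$ be the constant and the error term of Proposition 6. If $P-\iota_1<2C_12^{-2L}$, then $P$ is negligible and (15) is trivial. Otherwise let $p$ be the largest price with $2C_1p\le P-\iota_1$. Then $p>(P-\iota_1)/(4C_1)$, and Proposition 6 gives $\phi_o(0,p)\ge p$ for the target $\tau$.

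The round draws this price with probability $1/(2L+1)$. It then selects a target $\tau'\ge\tau$ for which $\phi_o(0,p)\ge p$. Proposition 7, applied to $\tau'$, gives (15).

**Successive rounds.** We now return to the prior. Run $\pi$ and Algorithm 1 on the same $f$, with independent noise and randomness. Let $E$ be the event $f(x_\pi)\ge\tau+\epsilon/3$. Let $E_i$ be the event that a score of at least $\tau$ is recorded in the first $i$ rounds.

Given the history of those rounds, $\pi$ is a $T$-play policy running on a draw from the posterior. This posterior is regular except with negligible probability. Integrating (15) over the histories in which $E_i$ fails, we get

$$\mathbb P(E_{i+1})-\mathbb P(E_i)\ \ge\ L^{-7}\,\mathbb P(E\setminus E_i)-\iota\ \ge\ L^{-7}\big(\mathbb P(E)-\mathbb P(E_i)\big)-\iota .$$

After $L^8$ rounds,

$$\mathbb P(E)-\mathbb P(E_{L^8})\le(1-L^{-7})^{L^8}+L^7\iota,$$

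which is negligible. By Lemma 3, all recorded scores are accurate to within $\epsilon/3$, except with negligible probability. Hence, for every target $\tau$,

$$\mathbb P\big(f(\hat x)\ge\tau-\epsilon/3\big)\ge\mathbb P\big(f(x_\pi)\ge\tau+\epsilon/3\big)-\iota .$$

**All real thresholds.** We deduce (1), with $\iota$ in place of $\delta$, in three cases.

- If $|t-m^*|\le L/2$, take a target $\tau\in[t-2\epsilon/3,\ t-\epsilon/3]$.
- If $t>m^*+L/2$, then $\mathbb P(f(x_\pi)\ge t)\le Ne^{-L^2/8}$, which is negligible.
- If $t<m^*-L/2$, apply the first case at the threshold $m^*-L/2$ to the policy that outputs a maximiser of $m$. This gives $\mathbb P(f(\hat x)\ge t-\epsilon)\ge1-\iota$.

**Expected value.** We have

$$\mathbb Ef(x_\pi)-\mathbb Ef(\hat x)-\epsilon=\int_{\mathbb R}\Big(\mathbb P(f(x_\pi)\ge t)-\mathbb P(f(\hat x)\ge t-\epsilon)\Big)\,dt .$$

The range $|t-m^*|\le3L$ contributes at most $6L\iota$. Targets are at least $m^*-L$ and readings are at most $L$, so $m(\hat x)\ge m^*-2L$ on every outcome. Outside that range, the integrand is therefore at most

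$$\mathbb P\big(\max_x|F_x|\ge|t-m^*|-2L\big),$$

whose integral is negligible. This proves (2), and with Section 2.5 it completes the proof of the theorem. ∎

## 5 Discussion

We compare the theorem with what is available for upper-confidence algorithms, apply it to planning, and list some questions that it leaves open.

### 5.1 Tree Search

#### 5.1.1 Comparison with GPTS

GP-UCB does not satisfy (1), even at depth one. Take $\sigma=1$ and independent leaves: $n$ with law $\mathcal N(0,1)$, and two with law $\mathcal N(t,1/4)$, where $t=\frac13\sqrt{2\log n}$.

The usual exploration coefficient is at least $\sqrt{2\log n}$. The two special leaves then have a smaller upper confidence value than any unplayed ordinary leaf, so they are not played in the first $n^{1/10}$ steps. Whatever leaf is output at that point, it reaches $t-0.01$ with probability at most $0.51+o(1)$.

A policy can instead play one special leaf $10^4$ times, keep it if its average exceeds $t$, and take the other one if not. It reaches $t$ with probability above $0.74$. By the theorem, Algorithm 1 reaches $t-0.01$ with probability above $0.73$, in a number of plays polynomial in $\log n$.

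#### 5.1.2 The shift is necessary

Take two leaves: one with value $X\sim\mathcal N(0,4\epsilon^2)$ and one with value 0 (the limit of a vanishing edge). Suppose an algorithm with $T'$ plays satisfies (1) with $\delta\le0.02$, and let $A$ be the event that it outputs the first leaf. Comparing it with the two constant policies, at $t=2\epsilon$ and at $t=0$, gives

$$\mathbb P(A,\ X\ge\epsilon)\ge0.158-\delta,\qquad\mathbb P(A,\ X<-\epsilon)\le\delta .$$

By Pinsker's inequality, the laws of the observations under $X=z$ and $X=-z$ differ by at most $|z|\sqrt{T'}/\sigma$ in total variation. The two probabilities therefore differ by at most $0.8\,\epsilon\sqrt{T'}/\sigma$. This forces $\epsilon\ge\sigma/(8\sqrt{T'})$, so the condition on $\epsilon$ in the theorem is optimal up to the budget factor.

### 5.2 Open loop planning in MDPs

Dorard and Shawe-Taylor model the return of a sequence of $D$ actions as a discounted sum of independent standard Gaussian rewards, of which only the noisy total is observed. After multiplying returns by $\sqrt{1-\gamma^2}$, this is our model with $m=0$ and length $(1-\gamma^2)\gamma^{2(i-1)}$ at depth $i$. All leaves have the same variance, so $\Lambda=1$, and $L=O(D^2\log(B/(\epsilon\delta)))$.

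They report a simple regret of order $T^{-\log_B(1/\gamma)}$, which is also the rate of OLOP when $\gamma^2B>1$. The exponent tends to zero as $\gamma\to1$, and the rate does not show whether another planner could do much better under this prior.

The theorem covers all $B$, $\gamma$ and $T$ at once. Any expected return that some planner achieves with $T$ simulations is achieved, within $\epsilon+\delta$ in the rescaled units, with

$$T\cdot\operatorname{poly}\big(D,\log(B/(\epsilon\delta))\big)$$

simulations and in polynomial time. This factor does not depend on $\gamma$.

### 5.3 Possible extensions

**Anytime use.** Running the algorithm for $T=1,2,4,\dots$ and returning the output of the last completed run removes the need to know the budget.

**Small noise.** When leaves have unequal variances, the factor $1+\sigma^{-2}$ enters only through Lemma 3, where rollouts may end at distant leaves. We do not know whether it can be removed.

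**Games and transpositions.** Our proof uses the conditional independence of disjoint subtrees, and the fact that a single leaf is enough to reach a target. The first property fails when different paths lead to the same state, and the second fails in minimax trees. Both cases remain open.

### 5.4 Conclusion and future work

For every Gaussian tree prior, we have shown that the quality of the Bayes-optimal search can be attained in polynomial time from noisy leaf observations alone. For a fixed noise level, the budget grows by a factor polynomial in the depth and in the logarithms of the other parameters. The guarantee concerns the whole distribution of the value found, and it remains informative when the budget is much smaller than the tree.

The main remaining question is quantitative. It would be valuable to find the smallest budget factor achievable in polynomial time, and to test whether the recursion (8), with empirically chosen constants, is a useful selection rule in practice.
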